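\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\Q{\mathbf{Q}}\def\A{\mathbf{A}}\def\I{\mathbf{I}}\def\X{\mathbf{X}}
\def\F{\mathbf{F}}\def\M{\mathbf{M}}\def\R{\mathbf{R}}\def\C{\mathbf{C}}
\def\T{\tilde{\mathbf{T}}}\def\D{\tilde{\mathbf{D}}}
\def\x{\mathbf{x}}\def\q{\mathbf{q}}\def\z{\mathbf{z}}\def\av{\mathbf{a}}
\def\E{\mathbb{E}}\def\K{\mathcal{K}}

\title{A Sharp Threshold for Lossless Hypergraph Kernels\\ based on Edge-Dependent Vertex Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion kernels on hypergraphs, such as the Simple Hypergraph Kernel Convolution (SHKC), see the weighted incidence matrix $\Q$ only through the graph $\Q\Q^\top$. This paper determines when that reduction loses information, for random $k$-uniform hypergraphs with $c\binom n2$ hyperedges and continuous edge-dependent vertex weights. For every $k\ge5$ we find an explicit sharp threshold $c_k$. If $c<c_k$, then with high probability the diffusion matrix of any depth determines every hyperedge and every weight. If $c>c_k$, every estimator misses a positive expected fraction of the hyperedges, and this fraction tends to one as $k$ grows. The constant $c_k$ is strictly smaller than parameter counting predicts. With unit weights, recovery is known to stop at $n^{2-2/(k+1)}$ hyperedges. For $k\ge7$ we also give a polynomial-time decoder for a quadratic number of hyperedges.
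\end{abstract}

\section{Introduction}
Hypergraphs are used in learning because they record relations that pairs cannot express. Nevertheless, many hypergraph convolutions begin by replacing the hypergraph with a weighted graph, its clique expansion. SHKC, due to Li et al.~\cite{shkc}, is an example. It relies on edge-dependent vertex weights $\Q$ to carry the finer topology into a discounted Markov diffusion, and that diffusion is a function of $\Q\Q^\top$.

Does the topology survive this step? Zhang et al.~\cite{equiv}, from whom SHKC takes its transition matrix, state that the conversion is injective when the same weights are used in both steps of the random walk. This is false in general: any two labelings of the Fano plane with unit weights have the same clique expansion. The opposite view, that clique expansion discards higher-order structure, motivates other architectures~\cite{allset}. We show that for random hypergraphs each view is correct on one side of a sharp threshold. The lossless side extends to densities at which a constant fraction of all $k$-sets are cliques of the expansion.

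Our contributions are the following. (i) We give a deterministic criterion under which a hypergraph is the unique sparsest explanation of its diffusion matrix. (ii) We prove that random hypergraphs satisfy it up to an explicit density $c_k$. (iii) We prove that above $c_k$ neither the weights nor the hyperedges can be recovered, and we count the lost degrees of freedom. (iv) We give a polynomial-time decoder that reaches the optimal order $n^2$.

\section{Related Works}
\subsection{Hypergraph Kernels and Convolutions}
The hypergraph Laplacian of~\cite{zhou} underlies HGNN~\cite{hgnn}. Agarwal et al.~\cite{agarwal} observed that several such operators are graph Laplacians. Chitra and Raphael~\cite{chitra} studied walks with edge-dependent vertex weights, and~\cite{equiv,shkc} use a reversible version. These works ask when a hypergraph walk equals a graph walk. We ask when the hypergraph can be read back from it.

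\subsection{Reconstruction from Graph Projections}
Wang and Kleinberg~\cite{wk} studied the information lost by projection. The closest results to ours are those of Bresler, Guo and Polyanskiy~\cite{bgp} and Bresler, Guo, Polyanskiy and Yao~\cite{bgpy}. For unit weights and observed pair multiplicities,~\cite{bgpy} shows that exact and partial recovery both have their threshold at $n^{2-2/(k+1)+o(1)}$ hyperedges. Noisy and non-uniform projections are treated in~\cite{glx,mg}.

\subsection{Factor Analysis and Rigidity}
Recovering $\Q$ from $\Q\Q^\top$ is a sparse factor analysis problem. Ng et al.~\cite{ng} give identifiability conditions for square $\Q$. For known support, Drton et al.~\cite{drton} bound the rank of the Jacobian by assigning pairs to factors. Their lower bound requires at most $n$ factors, whereas we have order $n^2$ and unknown support.

We borrow several ideas. Transcendence degree arguments come from rigidity theory~\cite{connelly,gtt}, and our criterion parallels Tanigawa's theorem that vertex-redundant rigidity implies global rigidity~\cite{tanigawa}. Bounding a nullity by a recursion on a local limit goes back to~\cite{bls}; it was used for random complexes in~\cite{lp} and for rigidity in~\cite{peled}. Our matching bound follows the objective method~\cite{as}. Frozen coordinates and small random perturbations appear in~\cite{coja}.

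\section{Preliminaries}
\paragraph{Notation.} A hypergraph is a list of $m$ hyperedges, each a $k$-subset of $\{1,\dots,n\}$. A \emph{pair} is a set of two vertices. We put $N=\binom n2$ and $\kappa=\binom k2$. The matrix $\Q=(q_{ve})\in\mathbb R^{n\times m}$ has a column $\q_e$ that is positive on $e$ and zero elsewhere. A matrix is \emph{generic} if its nonzero entries are algebraically independent over $\mathbb Q$. Entries with a joint density are almost surely generic. ``With high probability'' (whp) refers to $n\to\infty$ with $k$ fixed.

\subsection{Diffusion Kernels on Hypergraphs}
In~\cite{shkc} the expansion is $\Q\mathbf W\rho(\mathbf D_{\mathcal E})\Q^\top$. We absorb the square root of the diagonal factor into $\Q$, so our assumptions concern the rescaled weights. Put
\[
\A=\Q\Q^\top,\qquad \D=\operatorname{diag}((\A+\I)\mathbf 1),\qquad \T=\D^{-1/2}(\A+\I)\D^{-1/2}.
\]
For known $t\ge1$, $\alpha>0$ and $\beta\in(0,1]$, the \emph{diffusion matrix} is
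\[
\F_t=\frac\beta t\sum_{\ell=1}^t\alpha^\ell\T^\ell+(1-\beta)\I .
\]
SHKC applies it to the attributes $\X$, and the associated kernel is $\F_t\X\X^\top\F_t$.

Consider real matrices $\Q'$ with $n$ rows, no zero column and at most $km$ nonzero entries, such that $\Q'\Q'^\top$ equals $\A$ off the diagonal. We call $\Q$ \emph{identifiable} if every such $\Q'$ equals $\Q$ up to the order and signs of its columns. The columns of $\Q'$ may have supports of any size.

\paragraph{The Jacobian.} Let $\R$ be the $N\times km$ Jacobian of the off-diagonal entries of $\A$ with respect to the weights. For $\x=(x_{ve})_{v\in e}$ put $\xi_{ve}=x_{ve}/q_{ve}$, and let $\x_e$ and $\x_{v\cdot}$ collect the coordinates belonging to $e$ and to $v$. Let $\M_v$ be the submatrix of $\Q$ with rows $u\ne v$ and columns $e\ni v$. Then
\begin{equation}\label{eq:R}
(\R\x)_{uv}=\sum_{e\ni u,v}q_{ue}q_{ve}(\xi_{ue}+\xi_{ve})=(\M_u\x_{u\cdot})_v+(\M_v\x_{v\cdot})_u .
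\end{equation}
Write $\R_e$ for the $k$ columns belonging to $e$. For a graph $Z$ on $e$, let $b(Z)$ count its bipartite components, including isolated vertices. By \eqref{eq:R}, the rows $Z$ of $\R_e$ have a kernel of dimension $b(Z)$. Two consequences will be used often.
\begin{itemize}
\item[(F1)] Let $e'\subseteq e$ with $|e'|\ge3$. If $\R_e\x_e$ vanishes on all pairs of $e'$ that contain one of two fixed vertices of $e'$, then $\x_e$ vanishes on $e'$.
\item[(F2)] If $k\ge5$ and $\x_e\neq0$, then $\R_e\x_e$ has at least three nonzero entries. Indeed, $K_k$ minus two edges is connected and contains a triangle.
\end{itemize}
Finally, $\K_v$ denotes the space of all $\x$ such that $\R\x$ vanishes on every pair avoiding $v$.

\section{Two Phases for Inverting a Hypergraph Kernel}
\subsection{Phase I: Undoing Diffusion and Normalization}
The first phase reduces the question to the clique expansion.

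\begin{proposition}\label{pr:phase1}
If $\Q$ is identifiable, then up to column order it is the only nonnegative matrix with no zero column and at most $km$ nonzero entries whose diffusion matrix is $\F_t$. If $\X\X^\top$ is known and invertible, the kernel $\F_t\X\X^\top\F_t$ determines $\F_t$.
\end{proposition}

\subsection{Phase II: Undoing Clique Expansion}
The second phase derives uniqueness among all supports from a linear condition and a counting condition on the true support.

\begin{theorem}[Identifiability Criterion]\label{th:crit}
Let $k\ge3$. A generic $\Q$ is identifiable if both of the following hold.
\begin{itemize}
\item[\textup{(C1)}] For every vertex $v$ and every $\x\in\K_v$, we have $x_{ue}=0$ whenever $u\ne v$.
\item[\textup{(C2)}] Every hyperedge contains a vertex $v$ such that any $s\ge2$ hyperedges through $v$ cover at least $s+k$ vertices.
\end{itemize}
\end{theorem}
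Both statements are proved in Appendix~\ref{pf:phases}.

\section{A Specific Instance: Random Hypergraphs}
\subsection{The Model and the Threshold Constant}
Fix $k\ge5$ and $c>0$. Draw $m=\lfloor cN\rfloor$ hyperedges independently and uniformly. Draw their weights independently from a fixed bounded density with bounded support in $(0,\infty)$. With $G(k,y)$ the Erd\H os--R\'enyi graph, define
\[
b_k(y)=\E\,b(G(k,y)),\qquad \psi(y)=1-y+y\log y,
\]
\begin{equation}\label{eq:ck}
c_k=\min_{0\le y<1}\frac{\psi(y)}{b_k(y)},\qquad \Phi_k(c)=\max_{0\le y\le1}\{c\,b_k(y)-\psi(y)\}.
\end{equation}
Thus $\Phi_k(c)>0$ exactly when $c>c_k$. Also put $y_k=\sup\{y<1:b_k(y)\ge k\psi(y)\}$ and $\varepsilon_k=(1-y_k)^\kappa$.

\begin{proposition}\label{pr:const}
The minimum in \eqref{eq:ck} is attained, $0<c_k<1/k$ and $\varepsilon_k>0$. As $k\to\infty$, we have $kc_k\to1$ and $\varepsilon_k\to1$.
\end{proposition}
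See Appendix~\ref{pf:const}. Comparing $km$ unknowns with $N$ equations would suggest the threshold $1/k$. Numerically, $kc_k$ is about $0.79$, $0.89$ and $0.94$ for $k=5,6,7$.

\subsection{A Sharp Threshold for Lossless Kernels}
\begin{theorem}[Main Results]\label{th:main}
Fix $k\ge5$ and $c>0$.
\begin{itemize}
\item[\textup{(i)}] If $c<c_k$, then whp $\Q$ is identifiable. Hence, for every $t$, the sparsest nonnegative matrix with diffusion matrix $\F_t$ gives all hyperedges and all weights exactly.
\item[\textup{(ii)}] If $c>c_k$, any estimator that observes $\A$ and outputs $m$ sets of size $k$ misses at least $(\varepsilon_k-o(1))m$ hyperedges in expectation.
\item[\textup{(iii)}] For every $c$, whp the weightings of the true hyperedges that have clique expansion $\A$ form, near $\Q$, a manifold of dimension $(\Phi_k(c)+o(1))N$.
\end{itemize}
\end{theorem}
The proof, in Appendix~\ref{pf:main}, rests on the lemmas of Appendix~\ref{app:lemmas}. Below $c_k$, every function of the weighted hypergraph is whp a function of $\F_t$. Above $c_k$, part (ii) applies to every method that uses the hypergraph only through $\A$. The transition is discontinuous, since $\varepsilon_k$ does not depend on $c$. The assumption $k\ge5$ is needed in (i): for $k\le4$, repeated hyperedges occur with probability bounded away from zero, and two columns with equal support can be rotated.

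\subsection{A Polynomial-Time Decoder}
The decoder uses the classical tetrad equations of factor analysis (see~\cite{drton}). Search for vertices $u_1,u_2,u_3$ such that $k-3$ further vertices $w$ satisfy
\begin{equation}\label{eq:tetrad}
A_{u_1w}A_{u_2u_3}=A_{u_2w}A_{u_1u_3}=A_{u_3w}A_{u_1u_2}\neq0 .
\end{equation}
Output these $k$ vertices as a hyperedge $e$, with $q_{u_1e}=(A_{u_1u_2}A_{u_1u_3}/A_{u_2u_3})^{1/2}$ and $q_{ve}=A_{u_1v}/q_{u_1e}$ for its other vertices $v$. Subtract $\q_e\q_e^\top$ from $\A$ and repeat.

\begin{proposition}\label{pr:alg}
For $k\ge7$ there is $c_k'>0$ such that, if $c<c_k'$, this procedure whp recovers $\Q$ from $\A$ in $O(n^6)$ exact arithmetic operations and square roots.
\end{proposition}
The proof is in Appendix~\ref{pf:alg}.

\section{Conclusion}
For random hypergraphs with continuous edge-dependent vertex weights, the diffusion matrix of SHKC is lossless below density $c_k$ and loses a constant fraction of the topology above it. The positive result concerns exact real entries, and it does not say that a trained network extracts this information. Stability under noise and efficient decoding up to $c_k$ remain open.

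\appendix
\section{Main Lemmas}\label{app:lemmas}

\begin{lemma}\label{lm:supp}
Let $\M$ be generic and let $\z\ne0$ have support $S$. Let $\Gamma(S)$ be the set of rows with a nonzero entry in some column of $S$. Then $\M\z$ has at least $|\Gamma(S)|-|S|+1$ nonzero entries.
\end{lemma}

The remaining lemmas concern the random model. A \emph{probe} is an extra column of $\R$ with independent uniform $[1,2]$ entries on the pairs of an independent uniform $k$-set, and zeros elsewhere. Probes are needed only for Theorem~\ref{th:main}(ii).

\begin{lemma}\label{lm:rank}
Append $\lfloor\delta N\rfloor$ probes to $\R$, where $\delta\ge0$. The dimension of the kernel, divided by $N$, converges in mean and in probability to
\[
\max_{0\le y\le1}\{c\,b_k(y)+\delta(1-y)^\kappa-\psi(y)\}.
\]
\end{lemma}

Below $c_k$ this gives nullity $o(N)$. Removing the error term requires some structure. A set of hyperedges is \emph{connected} if it is connected under the relation of sharing a pair. In an ordered set of hyperedges, a pair of a member is \emph{old} if it lies in an earlier member.

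\begin{lemma}\label{lm:sparse}
For $\gamma\in(0,1)$ there are $\tau\in(0,\gamma)$ and $j_0$, depending only on $k$ and $\gamma$, such that for each $c<1/k$ and each fixed $j_1$ the following hold whp.
\begin{itemize}
\item[\textup{(a)}] Any $j\le j_1$ hyperedges cover at least $(k-2)j$ vertices.
\item[\textup{(b)}] Any $s\ge1$ hyperedges through a common vertex cover more than $1.01s$ other vertices.
\item[\textup{(c)}] Let $v$ be any vertex and $J$ any connected set of $j$ hyperedges, with $j_0\le j\le\tau^3n^2$. Let $U$ consist of $v$ and the vertices lying in more than $\tau n$ members of $J$. Then $J$ can be ordered so that all but $\gamma j$ members have one of two types:
\begin{itemize}
\item[\textup{(L)}] no vertex in $U$ and exactly one old pair;
\item[\textup{(H)}] exactly one vertex in $U$ and no old pair disjoint from $U$.
\end{itemize}
\end{itemize}
\end{lemma}

\begin{lemma}\label{lm:C}
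If $c<c_k$, then whp \textup{(C1)} and \textup{(C2)} hold.
\end{lemma}

For the converse, let $\hat\R$ be the Jacobian of all $N+n$ entries $A_{uv}$ with $u\le v$. An entry is \emph{frozen} if its unit vector lies in the column space of $\hat\R$. Equivalently, every vector of the left kernel vanishes there. For generic weights this depends only on the hyperedges. A $k$-set is \emph{frozen} if all its entries, including the diagonal ones, are frozen.

\begin{lemma}\label{lm:many}
If $c>c_k$, the expected number of frozen hyperedges is at least $(\varepsilon_k-o(1))m$.
\end{lemma}

\begin{lemma}\label{lm:hide}
For any estimator as in Theorem~\ref{th:main}\textup{(ii)}, the expected number of frozen hyperedges that appear in its output is $o(N)$.
\end{lemma}

\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lm:supp}}
Let $Z$ be the set of rows in $\Gamma(S)$ where $\M\z$ vanishes. We claim that the rows of $\M[Z,S]$ are independent. The rank of a generic matrix is the size of a largest matching in its support. By Hall's theorem, a minimal dependent set $Z_0$ of these rows therefore meets at most $|Z_0|-1$ columns of $S$. It has rank $|Z_0|-1$, so it forces $\z$ to vanish on those columns. It meets at least one column of $S$, which is a contradiction.

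Thus the rows are independent and have the kernel vector $\z$, so $|Z|\le|S|-1$. \qed

\subsection{Proof of Lemma~\ref{lm:rank}}
Call hyperedges and probes \emph{blocks}. The nonzero rows $\av_p^\top$ of a block $f$ are indexed by its pairs $p$. Let $b_f(Z)$ be the dimension of the kernel of the rows $Z$. It equals $b(Z)$ for a hyperedge and $\mathbf 1\{Z=\emptyset\}$ for a probe. Let $\bar b(y)$ be the mean of $b_f(G(k,y))$ when $f$ is a probe with probability $\delta/(c+\delta)$. The function in the lemma is $(c+\delta)\bar b-\psi$. Put $\lambda=(c+\delta)\kappa$.

Explore the incidence graph of blocks and pairs to a fixed depth. A given block contains a given pair with probability $\kappa/N$. Given this, it contains any other specified vertex with probability $O(1/n)$. So neighborhoods converge in law to the tree in which each pair has $\operatorname{Poisson}(\lambda)$ child blocks, and the other pairs of each such block are its children. Replacing one block changes the nullity by at most $k$. By the bounded differences inequality, it suffices to find the limit of the mean.

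\paragraph{Upper bound.} Let $\x$ be standard Gaussian, and observe its image under the matrix. The conditional covariance is the projection onto the kernel, so its trace is the nullity. For each block $f$, the conditional covariance of $\x_f$ can only increase if we keep just the observations within depth $r$ of $f$. We let $n\to\infty$ and then $r\to\infty$.

For a block $f$ and $\eta_p\ge0$, let $\C(\eta)$ be the covariance of $\x_f$ given every $\av_p^\top\x_f$ with independent Gaussian noise of variance $\eta_p$. Since
\[
\z^\top\C(\eta)\z=\inf_{w}\Big\{\big\|\z-\textstyle\sum_pw_p\av_p\big\|^2+\sum_p\eta_pw_p^2\Big\},
\]
$\C$ is continuous along decreasing sequences $\eta$.

For a non-root block $f$ of the tree with parent $p$, let $s_f$ be the variance of $\av_p^\top\x_f$ given the observations below $f$. It is a decreasing limit of finite-depth variances. In the limit, the covariance at the root is $\C(\eta)$, where the $\eta_p$ are independent sums of $\operatorname{Poisson}(\lambda)$ independent copies of $s_f$. The graph $Z=\{p:\eta_p=0\}$ is distributed as $G(k,y)$, with $y=\exp(-\lambda\Pr\{s_f>0\})$.

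Let $s_p$ be the variance of $\av_p^\top\x_f$ at the root given its other $\kappa-1$ noisy observations. It has the law of $s_f$ and is independent of $\eta_p$. On the kernel of the rows $Z$, the inverse of $\C(\eta)$ is the compression of $\I+\sum_{p\notin Z}\av_p\av_p^\top/\eta_p$. Also $\av_p^\top\C(\eta)\av_p=s_p\eta_p/(s_p+\eta_p)$ for $p\notin Z$. Taking a trace gives
\[
\operatorname{tr}\C(\eta)=b_f(Z)-\sum_{p\notin Z}\frac{s_p}{s_p+\eta_p}.
\]
If $s_1,s_2,\dots$ are $\operatorname{Poisson}(\lambda)$ many independent copies of $s_f$, then Poisson size-biasing gives
\[
\lambda\,\E\Big[\frac{s_p}{s_p+\eta_p};\,\eta_p>0\Big]
=\E\sum_{i:\,\sum_{l\ne i}s_l>0}\frac{s_i}{\sum_ls_l}
=\Pr\{\text{at least two $s_i$ are positive}\}=\psi(y).
\]
The normalized mean nullity is therefore at most $(c+\delta)\bar b(y)-\psi(y)+o(1)$.

\paragraph{Lower bound.} We may assume that the maximum is positive. The function vanishes at $1$ and has derivative $+\infty$ at $0$, so a maximizer $y$ lies in $(0,1)$. Let $\varphi=\Pr\{b_f(Z+p)<b_f(Z-p)\}$ for $Z\sim G(k,y)$. Then $\bar b'(y)=-\kappa\varphi$, and stationarity reads $y=e^{-\lambda\varphi}$.

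Consider the following message rule. Let $Z_f$ be the set of pairs of $f$ that receive no message from another block. The block $f$ sends a message to $p$ exactly when $b_f(Z_f+p)<b_f(Z_f-p)$. On a truncated tree, let the frontier blocks send messages to their parents independently with probability $\varphi$, and apply the rule towards the root. Averaged over its subtree, every block then sends with probability $\varphi$, because $y=e^{-\lambda\varphi}$. These laws are thus consistent, and they extend to a joint law of the infinite tree and its messages.

In the finite system, run this procedure separately on the depth-$r$ neighborhood of each block and of each pair. Let $\pi_{f,p}$ be the probability that $p$ receives at least two messages in the run around $f$, counting the message from $f$. Let $\pi_p$ be the same probability in the run around $p$. Neighborhoods that are not trees contribute $o(N)$ below. On the limiting tree seen from an incidence $(f,p)$, both numbers are conditional probabilities of one event, given truncations that increase to the whole tree. By martingale convergence, the limit of $\E|\pi_{f,p}-\pi_p|$ as $n\to\infty$ tends to $0$ as $r\to\infty$.

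Laplace expansion of a maximal nonzero minor gives disjoint sets of pairs $I_f$, each indexing independent rows of its block, such that the rank is $\sum_f|I_f|$. Suppose a pair $p$ of $f$ receives at most one message in the run around $f$. Then either $p\in Z_f$ or $f$ sends nothing to $p$. In both cases $\av_p$ is spanned by the rows $Z_f$. So $|I_f|$ is at most the rank of the rows $Z_f$ plus the number of $p\in I_f$ that receive at least two messages. Averaging over the messages and using disjointness,
\[
\text{nullity}\ \ge\ \sum_f\E_{\rm messages}\,b_f(Z_f)-\sum_p\pi_p-\sum_f\sum_{p\subset f}|\pi_{f,p}-\pi_p| .
\]
In the limit, $Z_f\sim G(k,y)$. For a uniform pair, $\E\pi_p\to\Pr\{\operatorname{Poisson}(\lambda\varphi)\ge2\}=\psi(y)$. Take expectations, divide by $N$, and let $n\to\infty$ and then $r\to\infty$. \qed

\subsection{Proof of Lemma~\ref{lm:sparse}}
(a) The expected number of $j$-tuples of hyperedges that cover exactly $w$ vertices is $O(m^jn^{w-kj})=O(n^{w-(k-2)j})$.

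(b) Put $n'=n-1$. Since $kc<1$, whp all degrees are at most $n'/2$. Given which hyperedges contain a vertex, their remainders are independent uniform $(k-1)$-sets. Put $z=s/n'\le1/2$ and $w=\lfloor1.01s\rfloor$. The probability that $s$ remainders fit inside $w$ vertices is at most
\[
\binom{\lfloor n'/2\rfloor}s\binom{n'}w\Big(\frac w{n'}\Big)^{4s}
\le\Big[\frac e{2z}\Big(\frac e{1.01z}\Big)^{1.01}(1.01z)^4\Big]^s\le(3.85z^{1.99})^s .
\]
The base is at most $0.97$. Treating $s=1$, $2\le s\le\sqrt n$ and $s>\sqrt n$ separately, the sum over $s$ is $o(1/n)$. A union bound over vertices finishes (b).

(c) Below, $C$ denotes constants depending only on $k$. The number of hyperedges with at least two vertices in a fixed $u$-set is binomial with mean at most $\kappa u^2/2$. It exceeds $3\kappa u^2+3u\log n$ with probability at most $2^{-3u\log n}\le n^{-2u}$. Whp this bound holds for all vertex sets at once. For the set $U$ of the statement,
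\begin{equation}\label{eq:U}
|U|\ge2\quad\Longrightarrow\quad |U|\le\frac{2kj}{\tau n}\quad\text{and}\quad|U|^2\le4k^2\tau j .
\end{equation}
For small $\tau$ and large $n$, at most $\gamma j/4$ members of $J$ therefore have two vertices in $U$.

Take a rooted spanning tree of $J$ and list its members in preorder. For each non-root member choose an \emph{attaching pair} shared with its parent. Call the member \emph{bad} if either
\begin{itemize}
\item one of its other $k-2$ vertices lies in $U$, or
\item it has another old pair, both of whose ends lie in at most $\tau n$ earlier members.
\end{itemize}
A non-root member that is not bad and has at most one vertex in $U$ is of type (L) or (H). It remains to exclude $\gamma j/2$ bad members.

For large $n$ there are at most $n(n+1)^{kj/(\tau n)}\le ne^j$ choices of $(v,U)$. There are at most $(8\kappa)^j$ choices of the tree shape, the positions of the attaching pairs and the set of bad positions. There are at most $m^j$ choices of the indices of the members.

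Reveal the members in order. Each non-root member contains its attaching pair with probability $\kappa/N$, and its other vertices are then uniform. We have $|U|=1$ if $j\le\tau n$, and $|U|\le1+k\tau^2n$ always. A vertex in at most $\tau n$ earlier members lies in at most $k\min(\tau n,j)$ pairs of earlier members. So the conditional probability of being bad is at most $\theta=C\min(\tau,j/n)$. The union bound for size $j$ is thus at most $n^3(C\theta^{\gamma/2})^j$.

For small $\tau$ the base is at most $1/2$, which handles $j\ge\sqrt n$. For $j<\sqrt n$ the base is $O(n^{-\gamma/4})$, so $j_0=\lceil16/\gamma\rceil$ suffices. The root adds $1\le\gamma j/16$ exception. \qed

\subsection{Proof of Lemma~\ref{lm:C}}
Apply Lemma~\ref{lm:sparse} with $\gamma=1/(2000\kappa^2)$ and $j_1=\max(j_0,100k)$. Suppose (C1) fails at $v$ for some $\x$. Setting $\x_{v\cdot}=0$ keeps $\x$ in $\K_v$. So does restricting $\x$ to one connected component of $\{e:\x_e\ne0\}$. We may therefore assume that $\x_{v\cdot}=0$ and that $J=\{e:\x_e\neq0\}$ is nonempty and connected. We exclude every size $j=|J|$.

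\paragraph{Large sets: $j>\tau^3n^2$.} Fix $c'\in(c,c_k)$, and obtain our hypergraph as a uniform $m$-subset of $m'=\lfloor c'N\rfloor$ random weighted hyperedges. By Lemma~\ref{lm:rank}, whp every space $\K_v$ of the larger hypergraph has dimension at most $D=o(N)$, since only $n-1$ rows are dropped.

The zero set of a vector in such a space is determined by a basis of the coordinate functionals that vanish on it. Hence there are at most $\sum_{i\le D}\binom{km'}i=e^{o(N)}$ possible supports. A support involving more than $\tau^3n^2$ hyperedges survives the subsampling with probability at most $(m/m')^{\tau^3n^2}$. A union bound over supports and vertices excludes this case.

\paragraph{Medium sets: $j_0\le j\le\tau^3n^2$.} Use the set $U$ and the ordering from Lemma~\ref{lm:sparse}(c). Let $h$ count the incidences $(e,p)$ in which $e\in J$ and the pair $p\subset e$ is disjoint from $U$ and lies in another member of $J$. At least half of these incidences are old. Let $l$ count the members of type (L). By (F2), each of them contributes at least three to $h$, because its nonzero entries must be cancelled. Thus
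\[
3l\le h\le2(l+\kappa\gamma j),\qquad\text{so}\qquad h\le6\kappa\gamma j .
\]
All but $7\kappa\gamma j$ members are therefore of type (H) and contribute nothing to $h$. For each of these, (F1) shows that $\x_e$ is supported on its vertex in $U$, which cannot be $v$.

It follows that the vectors $\x_{u\cdot}$ with $u\in U\setminus\{v\}$ have at least $j/2$ nonzero coordinates in total. By Lemmas~\ref{lm:supp} and~\ref{lm:sparse}(b), there are at least $j/200$ choices of $(u,w)$ with $u\in U\setminus\{v\}$ and $(\M_u\x_{u\cdot})_w\ne0$.

By \eqref{eq:U}, at most $4k^2\tau j\le\kappa^2\gamma j$ of these have $w\in U$. If $w\notin U$, then \eqref{eq:R} gives $(\M_w\x_{w\cdot})_u\ne0$, so $uw$ lies in one of the at most $7\kappa\gamma j$ remaining members. Hence $j/200\le8\kappa^2\gamma j=j/250$, a contradiction.

\paragraph{Small sets: $j<j_0$.} Call a vertex \emph{free} if it differs from $v$ and lies in exactly one member of $J$. By (F1), no member has two free vertices, so $j\ge2$. A spanning tree of $J$ has two leaves. Choose a leaf $e$ that is not the only member containing $v$. The connected set $J'=J\setminus\{e\}$ covers at most $(k-2)(j-1)+2$ vertices, and $e$ adds at most one. So $J$ covers at most $(k-2)j+5-k$ vertices. For $k\ge6$ this contradicts Lemma~\ref{lm:sparse}(a).

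For $k=5$, equality must hold throughout. Then $e$ has a free vertex $a$. Moreover, in any ordering of $J'$ whose initial segments are connected, each member after the first consists of an old pair and three new vertices.

Let $T=e\setminus\{a,v\}$. The equations at $a$ give $\xi_{ue}=-\xi_{ae}\ne0$ for $u\in T$. So $\R_e\x_e$ is nonzero on every pair of $T$, and all these pairs are covered by $J'$. Let $f\in J'$ introduce the last vertex of $T$. Later members create no new pair between existing vertices, so $T\subset f$. Reorder $J'$ to start at $f$. If $J'\ne\{f\}$, its last member has three new vertices outside $T\cup\{a\}$, and two of them are free. Hence $J=\{e,f\}$.

With $r_u=q_{ue}/q_{uf}$, the equations on the pairs $uw$ of $T$ read
\[
2\xi_{ae}\,r_ur_w=\xi_{uf}+\xi_{wf}.
\]
Number the vertices of $T$. If $|T|=4$, we obtain $r_1r_2+r_3r_4=r_1r_3+r_2r_4$. If $|T|=3$, then $v\in e$ and the vertex of $f\setminus e$ is free. So $\xi_{uf}$ is constant on $T$, and $r_1r_2=r_1r_3$. Both relations contradict genericity. This proves (C1).

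\paragraph{Condition (C2).} For $s\ge100k$, use Lemma~\ref{lm:sparse}(b). For $2\le s<100k$, part (a) gives $(k-2)s\ge s+k$, except when $k=5$ and $s=2$.

For $k=5$, call two hyperedges that share four vertices a \emph{twin}. By (a), no two hyperedges coincide. Distinct twins cover disjoint vertex sets, since otherwise three hyperedges would cover at most $7$ vertices, or four at most $11$. We need a vertex of each hyperedge $e$ that lies in the intersection of no twin. If $e$ belongs to a twin, its fifth vertex works. Otherwise, if no vertex works, then $e$ and some $r\le5$ twins form $2r+1$ hyperedges on $6r$ vertices, contrary to (a). \qed

\subsection{Proof of Lemma~\ref{lm:many}}
Fix $c_0$ with $c_k<c_0<\min(c,1/k)$, and let $y_0$ attain $\Phi_k(c_0)>0$. Then $y_0\le y_k$. Take the matrix $\R$ of the first $m_0=\lfloor c_0N\rfloor$ hyperedges, and append $\lfloor\delta N\rfloor$ probes one at a time, where $\delta>0$. Let $G$ be the graph of pairs whose unit vectors lie in the final column space.

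Almost surely, a probe raises the nullity exactly when the unit vectors of all its pairs already lie in the column space. The probability of this is nondecreasing along the sequence. By Lemma~\ref{lm:rank}, the expected total increase is at least $\delta(1-y_0)^\kappa N-o(N)$. So a fresh uniform $k$-set is a clique of $G$ with probability at least $\varepsilon_k-o(1)$.

Now discard the probes and add the remaining hyperedges one at a time. Identify the left kernel of $\hat\R$ after $i$ hyperedges with the space of symmetric matrices $\mathbf\Omega$ such that $\mathbf\Omega[e,e]\q_e=0$ for each of them. Let $D_i$ be the dimension of its restriction to the edges of $G$ and the diagonal. An element with zero diagonal that is orthogonal to the probes vanishes on $G$. Hence $D_{m_0}\le\delta N+n$.

Suppose the next hyperedge $f$ is a clique of $G$ and is not yet frozen. Some $\mathbf\Omega$ has $\mathbf\Omega[f,f]\ne0$, and almost surely $\mathbf\Omega[f,f]\q_f\ne0$. The new constraint involves only the restricted entries, so $D_{i+1}<D_i$. The probability of this situation is nonincreasing in $i$. For the last hyperedge it is therefore at most $(\delta N+n)/(m-m_0)$.

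So the last hyperedge is frozen with probability at least $\varepsilon_k-\delta/(c-c_0)-o(1)$. Let $\delta\to0$ and use exchangeability. \qed

\subsection{Proof of Lemma~\ref{lm:hide}}
Here $C$ denotes constants independent of $n$. We use Milnor's bound~\cite{milnor}: the common real zero set of polynomials of degree at most two in $d$ variables has at most $3^d$ connected components.

Write $H=(e_1,\dots,e_m)$. Let $B$ be the set of frozen entries, let $J$ be the set of indices of frozen hyperedges, and put $\sigma=(B,J,(e_i)_{i\notin J})$. The entries of $\A$ outside $B$ involve only hyperedges outside $J$. They are thus given by a quadratic map determined by $\sigma$. Let $B_0$ be a row basis of its generic Jacobian, chosen as a function of $\sigma$, and put $P=B\cup B_0$. The rows $P$ of $\hat\R$ are independent, because every dependency vanishes on $B$.

\paragraph{Few candidates.} By Sard's theorem, almost every value of $\A_{B_0}$ is regular. Its fiber is then a manifold with at most $3^{km}$ components. The other entries outside $B$ are constant on each component, since their gradients are spanned by the rows $B_0$. So, outside a null set, $(\sigma,\A_P)$ determines a list of at most $3^{km}$ candidates for $\A$.

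\paragraph{A density bound.} Given $H$, choose columns $P'$ such that $g=\det\hat\R[P,P']$ is a nonzero polynomial in the weights. It has integer coefficients and degree at most $k$ in each weight. Hadamard's inequality gives $\log|g|\le CN$.

Since the weight density is bounded, $\E\log|q-\zeta|\ge-C$ for a weight $q$ and all $\zeta\in\mathbb C$. Factor $g$ in one variable, pass to its leading coefficient, and repeat until a nonzero integer remains. This gives $\E\log|g|\ge-CN$. Put $\omega=\sqrt{\log n}$. By Markov's inequality, $|g|<e^{-\omega N}$ has probability $O(1/\omega)$, uniformly in $H$.

Fix the weights outside $P'$. Every value of $\A_P$ then has at most $3^{|P|}$ preimages with $g\ne0$, as these are isolated. The change of variables formula gives, for every measurable set $Y$,
\begin{equation}\label{eq:dens}
\Pr\{\A_P\in Y,\ |g|\ge e^{-\omega N}\mid H\}\le e^{(C+\omega)N}\operatorname{vol}(Y).
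\end{equation}
Also, $\A_P$ lies in the simplex $\{\z\ge0:\sum_pz_p\le CN\}$, whose volume is at most $e^{CN}$.

\paragraph{Counting.} Fix $\epsilon>0$, a value of $\sigma$ and a point of the simplex outside the null set above. The estimator has at most $3^{km}$ outputs on the corresponding candidates. Consider the lists $H$ that agree with $\sigma$ outside $J$ and have at least $\epsilon N$ hyperedges indexed by $J$ in one of these outputs. Their total probability is at most
\[
\binom nk^{-(m-|J|)}\,3^{km}\,2^m\Big(m\Big/\binom nk\Big)^{\epsilon N}.
\]
Apply \eqref{eq:dens}, integrate over the simplex, and sum over $\sigma$. The sum over $(e_i)_{i\notin J}$ cancels the first factor, and $(B,J)$ takes at most $2^{N+n+m}$ values. So the estimator finds $\epsilon N$ frozen hyperedges with probability at most
\[
O(1/\omega)+\exp\{(C+\omega)N-\epsilon(k-2)N\log n\}=o(1).
\]
Since $\epsilon$ is arbitrary, the lemma follows. \qed

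\subsection{Proofs of Proposition~\ref{pr:phase1} and Theorem~\ref{th:crit}}\label{pf:phases}
\begin{proof}[Proof of Proposition~\ref{pr:phase1}]
The matrix $\T$ is positive semidefinite, and the polynomial defining $\F_t$ is nonnegative and strictly increasing on $[0,\infty)$. So $\F_t$ is positive semidefinite and determines $\T$.

Suppose $\Q'$ gives the same $\T$. The vector $\D^{1/2}\mathbf 1$ is a positive eigenvector of $\T$. By Perron--Frobenius, $\D'=\mathbf\Sigma\D$ for a positive diagonal $\mathbf\Sigma$ that is constant on the components of the graph of $\T$. Then $\mathbf\Sigma^{-1/2}\Q'$ has Gram matrix $\A+\I-\mathbf\Sigma^{-1}$. By identifiability it equals $\Q$ up to column order, which also forces $\mathbf\Sigma=\I$.

Finally, let $\mathbf G=(\X\X^\top)^{1/2}$. Multiplying the kernel by $\mathbf G$ on both sides gives $(\mathbf G\F_t\mathbf G)^2$. Its positive semidefinite square root determines $\F_t$.
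\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:crit}]
Applying (C1) at two different vertices shows that $\R$ is injective. By the Jacobian criterion for algebraic independence, the off-diagonal entries of $\A$ generate a field of transcendence degree $km$. Let $\Q'$ be a competitor. It must have exactly $km$ nonzero entries and be generic, and its Jacobian $\R'$ is injective too.

Choose a transcendence basis among the off-diagonal entries. Each of the other $N-km$ entries has a minimal polynomial over this basis. After clearing denominators, these relations have independent gradients at $\A$. By genericity they hold identically for both supports. The gradients therefore annihilate the column spaces of $\R$ and $\R'$. Both spaces have dimension $km$, so they coincide.

The column $(v,f)$ of $\R'$ is supported on pairs containing $v$, where it equals column $f$ of $\M'_v$. By (C1), the column space of $\M'_v$ lies in the column space $L_v$ of $\M_v$. Both matrices have independent columns, and both column counts sum to $km$ over $v$. So $\M_v'$ also spans $L_v$.

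Fix $e$, and choose $v\in e$ as in (C2). By Lemma~\ref{lm:supp}, a combination involving two or more columns of $\M_v$ has at least $k$ nonzero entries. We claim that $L_v$ has no two-dimensional subspace supported on $k$ rows. An echelon basis of such a subspace would consist of two vectors with at most $k-1$ nonzero entries each. These would be multiples of two different columns. But by (C2), two columns occupy at least $k+1$ rows.

Write column $e$ of $\M_v$ as $\M'_v\z$, where $\z$ has $s$ nonzero coordinates. By Lemma~\ref{lm:supp}, these $s$ columns of $\M'_v$ occupy at most $k+s-2$ rows. If $s\ge2$, requiring all but $k$ of those rows to vanish leaves a subspace of dimension at least two, contrary to the claim. So $s=1$. Thus $\Q'$ has a column $\q'_e=\mu_e\q_e+\nu_e\mathbf 1_{\{v\}}$ with support exactly $e$.

By (C2) the hyperedges are distinct, so these columns use all $km$ entries of $\Q'$. Off the diagonal,
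\[
\q_e'\q_e'^\top-\q_e\q_e^\top=\R_e\big(\tfrac12(\mu_e^2-1)\q_e+\mu_e\nu_e\mathbf 1_{\{v\}}\big).
\]
The sum over $e$ is zero. Injectivity of $\R$ gives $\mu_e^2=1$ and $\nu_e=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{pf:main}
The weights are almost surely generic. Part (i) follows from Lemma~\ref{lm:C}, Theorem~\ref{th:crit} and Proposition~\ref{pr:phase1}. Part (ii) follows from Lemmas~\ref{lm:many} and~\ref{lm:hide}.

For (iii), the rank of $\hat\R$ is maximal at a generic point and hence locally constant. By the constant rank theorem, the fiber is locally a manifold whose dimension is the nullity of $\hat\R$. This differs by at most $n$ from the nullity of $\R$, which Lemma~\ref{lm:rank} gives with $\delta=0$. \qed

\subsection{Proof of Proposition~\ref{pr:const}}\label{pf:const}
We have $\psi(y)\ge(1-y)^2/2$, while (F2) gives $b_k(y)=O((1-y)^3)$. So $\psi/b_k\to\infty$ as $y\to1$. The minimum is therefore attained and positive, and $y_k<1$. At $y=0$ the ratio equals $1/k$ and has derivative $-\infty$, so $c_k<1/k$.

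Let $k$ be large, and suppose $b_k(y)\ge k\psi(y)$ with $0<y<1$. A vertex of a bipartite component lies in no triangle, so $b_k(y)\le k(1-y^3)^{\lfloor(k-1)/2\rfloor}$. This excludes $y\ge k^{-1/4}$. Adding an edge at an isolated vertex lowers $b$ by one, so $-b_k'\ge\kappa/2$ on $[0,1/(2k)]$. Consequently
\[
y\log(e/y)=1-\psi(y)\ge1-b_k(y)/k\ge\tfrac14(k-1)\min\{y,1/(2k)\}.
\]
For large $k$ this excludes $1/(2k)\le y\le k^{-1/4}$, and it then gives $y\le e^{(5-k)/4}$. Thus $\kappa y_k\to0$ and $\varepsilon_k\to1$. A minimizer in \eqref{eq:ck} is at most $y_k$, so $kc_k\ge\psi(y_k)\to1$. \qed

\subsection{Proof of Proposition~\ref{pr:alg}}\label{pf:alg}
By genericity, \eqref{eq:tetrad} can hold only as an identity of polynomials in the weights. Comparing monomials shows that it holds exactly when the six pairs lie in one remaining hyperedge and none of them lies in another. So every output is correct.

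It remains to show that every nonempty set $J$ of hyperedges has a member with three vertices that meet none of its pairs shared within $J$. We may take $J$ connected, of size $j$. Use Lemma~\ref{lm:sparse} with $\gamma=1/(4\kappa)$ and $j_1=j_0$, and put $c_k'=\tau^3/k$. Then $m\le\tau^3n^2$, and whp all degrees are at most $\tau n$.

If $j<j_0$, part (a) shows that at least $2(k-2)j-kj\ge3j$ vertices lie in only one member. Some member contains three of them.

If $j\ge j_0$, apply part (c) with a vertex $v$ that lies in at most $kj/n$ members. Then $U=\{v\}$, and all but $(\gamma+k/n)j$ members have exactly one old pair. The number of incidences with shared pairs is at most $2j(1+\kappa\gamma+\kappa k/n)<3j$. So some member has at most two shared pairs, and these avoid at least $k-4\ge3$ of its vertices.

There are $m=O(n^2)$ rounds, and each costs $O(n^4)$ operations. \qed

\end{document}
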